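# Nonparametric Likelihood Ratio Regions for Nondifferentiable Functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonparametric likelihood ratio (n.l.r.) region for a functional $T$ with values in $\mathbb R^k$ is the image under $T$ of the reweightings of the sample that have high likelihood. Its calibration by $\chi^2_{(k)}$ is ordinarily derived by linearizing $T$. We show that the calibration survives, as an inequality, for broad classes of functionals with no linear approximation. The reason is Gromov's waist theorem.

Let $T$ be Lipschitz for the supremum norm over a Vapnik–Chervonenkis (VC) class. For every sampling distribution there is a nonrandom center which the region, enlarged by $o(n^{-1/2})$, covers with asymptotic probability at least the nominal one, at all levels. Under a reflection symmetry the center is the true value of $T$; in general it need not be. This follows from a waist inequality, uniform in $n$ and in the distribution, for subsample averages of bounded statistics on which no single observation has much effect.

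For cube-root M-estimates, under conditions of Kim–Pollard type, no symmetry of the data is needed. The convex hull of the region, enlarged by any fixed fraction of its diameter, covers the true parameter with at least the nominal asymptotic probability and shrinks at the rate $n^{-1/3}$.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a distribution $F_0$ on a measurable space $\mathcal X$. A distribution $F=\sum w_i\delta_{X_i}$ has likelihood ratio $R(F)=\prod nw_i$. For a functional $T$ with values in $\mathbb R^k$, write

$$C(z)=\{T(F):-2\log R(F)\le z^2\},\qquad \Lambda(z)=P(\chi^2_{(k)}\le z^2).$$

Owen (1985, 1988, 1990) proved that for means and for a class of M-estimates, $C(z)$ covers $T(F_0)$ with limiting probability $\Lambda(z)$. This is the nonparametric form of the theorem of Wilks (1938).

The 1985 report proposes the method for general $T$. It observes that the distributions searched over do not include $F_0$, and it attributes the success of the method to a sampling property of the random simplex. The usual proofs leave that property hidden. They approximate $T$, or an equation defining it, by a mean, and the $k$ degrees of freedom appear as the rank of a derivative.

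This article gives an explanation that involves no derivative. A continuous map from Gaussian space to $\mathbb R^k$ has a level set whose neighborhoods are at least as probable as those of a linear subspace of codimension $k$. We prove a corresponding statement for samples from an arbitrary distribution, with the likelihood ratio measuring distance. Linear functionals are then the least favorable case.

Some limitation is unavoidable, because the region inherits the bias of the point estimate. The general results therefore concern a center of the sampling distribution, which for $k=1$ plays the role of a median. Symmetry identifies the center with the true value. It is enough for the symmetry to hold in the limit, as it does automatically for the cube-root M-estimates considered here.

Section 2 treats the normal shift problem. Section 3 proves the waist inequality for samples (Theorem 1), and Section 4 applies it to $C(z)$ for Lipschitz functionals (Theorem 2). Section 5 treats limiting symmetries and M-estimates (Theorems 3 and 4). Section 6 discusses sharpness and scope.

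Bertail (2006) and Duchi, Glynn and Namkoong (2021) obtain the chisquare limit for Hadamard differentiable functionals. The closest work on nonsmooth functionals is Namkoong (2026). For scalar directionally differentiable functions of a finite-dimensional mean, he shows that the limit is a squared distance to a cone, and estimates the cone to calibrate the interval. Here the cutoff stays fixed, the functional is a vector, and Theorems 1 and 2 require no limit law.

The HulC of Kuchibhotla, Balakrishnan and Wasserman (2024) also replaces smoothness by a centering condition. It splits the sample and is wider than the classical interval in regular problems. For cube-root estimates the ordinary bootstrap is inconsistent (Abrevaya and Huang, 2005). Cattaneo, Jansson and Nagasawa (2020) repair it with an estimated Hessian. Theorem 4 needs neither splitting nor such an estimate.

The geometric input is due to Gromov (2003). For $k=1$ it reduces to the Gaussian isoperimetric inequality; for $k\ge2$ it is topological. The transfer to samples adapts the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010), the sequential conditioning of Marton (1996), and the mean-field idea of Chatterjee and Dembo (2016).

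Throughout, $|\cdot|$ is the Euclidean norm. Lower bounds for events that might not be measurable refer to inner probability.

## 2. Likelihood ratio regions in the normal shift problem

When a normal vector $G$ with identity covariance is observed, the likelihood ratio region for a function $g$ of its mean is the image under $g$ of a ball about $G$.

**Lemma 1**

*Let $g:\mathbb R^m\to\mathbb R^k$ be continuous and let $G$ be standard normal.*

*(a) There is a $\theta$ such that, for all $z>0$,*
$$P\big(g(G+a)=\theta\text{ for some }|a|\le z\big)\ge\Lambda(z).$$

*(b) If $g\circ\sigma=-g$ for an orthogonal map $\sigma$ with $\sigma^2=I$, one may take $\theta=0$.*

Part (a) is Gromov's Gaussian waist theorem; see Klartag (2017) for a full proof. (If $m<k$, add idle coordinates.) Part (b) follows by Gromov's method and is not claimed as new; compare Akopyan and Karasev (2020). We give its proof because all our statements about true values rest on it.

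**Proof of (b):** Conditioning on the component of $G$ fixed by $\sigma$, we may assume that $g$ is odd. Adding idle coordinates, we may assume $m>k$. Let $\gamma$ be the law of $G$. Fix a ball $B$ about the origin and $0<\eta<\Lambda(z)$.

*Partitions.* Let $E_0,E_1,\dots$ run cyclically through the coordinate subspaces of dimension $k+1$. In a binary tree of depth $J$, label each node $w$ of depth $j$ with a unit vector $u_w\in E_j$, giving opposite labels to siblings. The labelings form a product $\mathcal M$ of $2^J$ spheres of dimension $k$.

Assign to the root the half-ball $\{x\in B:u_{\rm root}\cdot x\ge0\}$. Divide each node's set between its children by the hyperplane normal to their labels that bisects its $\gamma$-measure. Each child takes the side to which its label points. The resulting convex bodies $P_w$ depend continuously on the labels.

*The leaves are thin.* Project a convex body $P\subset B$ onto $E_j$. Shrinking by one half toward the largest fiber shows that the average fiber has at least $2^{-m}$ times its volume. The normal density is bounded above and below on $B$. Hence the projection of either half of $P$ occupies at least a fraction $c(m,B)>0$ of the projection of $P$. The two projections have disjoint interiors, so each occupies at most the fraction $1-c(m,B)$.

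As $J\to\infty$, all $(k+1)$-dimensional coordinate projections of the leaves therefore have volume tending to zero, uniformly on $\mathcal M$. For large $J$ no leaf contains a $(k+1)$-dimensional disc of radius $\eta/m$, by the Cauchy–Binet formula. By John's ellipsoid theorem each leaf lies within $\eta$ of a $k$-dimensional flat.

*Centers.* Let $P$ be a leaf. By Prékopa's theorem, the projection of $\gamma(\cdot\mid P)$ along the directions of its flat has density $e^{-U}$ with $U(y)-|y|^2/2$ convex. If $y_0$ minimizes $U$, then $U(y)-|y-y_0|^2/2$ is nondecreasing along rays from $y_0$. In polar coordinates this shows that the mass within $z$ of $y_0$ is at least $\Lambda(z)$. Thus the function

$$\omega_P(c)=\gamma\big(\{x:|x-c|\le z+\eta\}\mid P\big)$$

has maximum at least $\Lambda(z)$. It is continuous, log-concave and compactly supported. Let $c(P)$ be the barycenter of the weight $(\omega_P-\Lambda(z)+\eta)_+$. Then $c(P)$ is continuous in the labels, $c(-P)=-c(P)$, and log-concavity gives

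$$\omega_P(c(P))\ge\Lambda(z)-\eta.\tag{1}$$

*A common zero.* Consider the map $\mathcal M\to(\mathbb R^k)^{2^J}$ listing $g(c(P_w))$ over the leaves. It is equivariant under the group $\Gamma$ generated by the tree automorphisms, which permute the list, and by negation of all labels, which negates it. This group has order $2^{2^J}$. It acts freely on $\mathcal M$, because negation changes the root label and a nontrivial automorphism exchanges some pair of siblings. Equivariant maps are thus sections of a vector bundle over the closed manifold $\mathcal M/\Gamma$, with rank equal to its dimension.

Another equivariant map assigns to each leaf the sum of $\pi u_w$ along its path from the root, where $\pi$ drops the last of the $k+1$ coordinates. This is an invertible linear function of the projected labels of the $2^J$ spheres. It vanishes only when all labels are poles, and these zeros are nondegenerate. They number $2^{2^J}$ and so form one orbit. The number of zeros of a transversal section is invariant modulo 2, so every continuous section vanishes somewhere.

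For some labeling, then, $g(\pm c(P_w))=0$ at every leaf. The bodies $\pm P_w$ tile $B$. By (1), the $(z+\eta)$-neighborhood of $g^{-1}(0)$ has measure at least $\gamma(B)(\Lambda(z)-\eta)$. Let $\eta\downarrow0$ and $B\uparrow\mathbb R^m$. ∎

## 3. N.l.r. regions for subsample averages

This section carries Lemma 1 over to samples from any distribution. A statistic that does not accept weights can be given them by averaging it over subsamples with tilted retention probabilities, much as in the tilted resampling of Efron (1981).

For $s\in\{0,1\}^n$, let $x_s$ be the array obtained from $x$ by replacing $x_i$ with a blank $*$ when $s_i=0$. A *statistic* is a measurable map $f:(\mathcal X\cup\{*\})^n\to\mathbb R^k$. It has *sensitivity* $b$ if changing one entry moves it by at most $b$. Fix $0<\rho<1$ and put

$$f_x(v)=\sum_s f(x_s)\prod_i(\rho v_i)^{s_i}(1-\rho v_i)^{1-s_i},\qquad v\in\mathbb R^n.$$

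On $[0,1/\rho]^n$ this is the average of $f$ when observation $i$ is kept with probability $\rho v_i$. Within that cube, changing one $v_i$ moves $f_x(v)$ by at most $b$. Define

$$\ell(v)=2\sum(v_i-1-\log v_i),\qquad \mathcal V(z)=\{v\in(0,1/\rho]^n:\ell(v)\le z^2\},$$

and let $C_f(z)=\{f_X(v):v\in\mathcal V(z)\}$. If $F_v$ has weights proportional to $v$, and $\bar v$ is the mean of the $v_i$, then

$$\ell(v)=-2\log R(F_v)+2n(\bar v-1-\log\bar v)\ge-2\log R(F_v).\tag{2}$$

So $\ell$ is the usual statistic with the total weight left free.

A *reflection* is a measurable involution $\sigma$ of $\mathcal X$ that preserves $F_0$. It acts on arrays entry by entry and fixes blanks.

**Theorem 1**

*For every $k$, $\rho$ and $\varepsilon>0$ there is a $b>0$ with the following property. For any $n$, any $F_0$, and any statistic with $|f|\le1$ and sensitivity $b$, there is a nonrandom $\theta\in\mathbb R^k$ such that*

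$$P\big(\operatorname{dist}(\theta,C_f(z))\le\varepsilon\big)\ge\Lambda(z)-\varepsilon\qquad\text{for all }z>0.$$

*If $f\circ\sigma=-f$ for a reflection $\sigma$, one may take $\theta=0$.*

The threshold $b$ does not decrease with $n$, and $f$ need not be close to a function of finitely many means.

The proof uses random deletion of a very small fraction $\kappa$ of the data. A value of $f_x$ that such deletions produce with probability $e^{-t^2/2\kappa}$ can nearly be produced by weights with $\ell(v)$ about $t^2$. These probabilities obey an invariance principle, so they can be bounded in Gaussian space. Three lemmas supply the details. We write $u^J=\prod_{i\in J}u_i$.

**Lemma 2**

*Let $|f|\le1$ and $\beta=(1-\rho)/\rho$. If $M_1,\dots,M_n$ are bounded martingale differences with conditional variances at most $\tau\le\beta/4$, then for every $x$,*

$$E\sup_{|u|\le z}|f_x(1+u+M)-f_x(1+u)|^2\le2\tau\beta^{-1}e^{2z^2/\beta}.$$

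**Proof:** Let $I_i$ be independent Bernoulli$(\rho)$ variables and put $\xi_i=(I_i-\rho)/(1-\rho)$, which has variance $1/\beta$. Then

$$f_x(1+u)=E\Big[f(x_I)\prod(1+u_i\xi_i)\Big]=\sum_Jc_Ju^J,$$

and $\sum\beta^{|J|}|c_J|^2\le1$ by Parseval's identity. The difference in the lemma is $\sum_Ju^Jd_J$, where $d_J=\sum_Lc_{J\cup L}M^L$ and $L$ runs over the nonempty sets disjoint from $J$. By Cauchy–Schwarz its square is at most $e^{2z^2/\beta}\sum_J(\beta/2)^{|J|}|d_J|^2$.

Conditioning on all but the last variable and using induction gives $E|d_J|^2\le\sum_L\tau^{|L|}|c_{J\cup L}|^2$. The total coefficient of $|c_N|^2$, for $|N|=d$, is therefore

$$(\beta/2+\tau)^d-(\beta/2)^d\le d\tau(3\beta/4)^{d-1}\le2\tau\beta^{d-1}.$$

Summing over $N$ gives the bound. ∎

In the rest of this section $S\in\{0,1\}^n$ has independent entries with $P(S_i=0)=\kappa$, and is independent of the sample.

**Lemma 3**

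*Fix $\rho$, $0<t<z$ and $\varepsilon>0$. For every sufficiently small $\kappa$ there is a $b>0$ such that the following holds for all $n$, all $x$, and all $f$ with $|f|\le1$ and sensitivity $b$. If $P(S\in A)\ge e^{-t^2/2\kappa}$, then there are $s\in A$ and $v\in\mathcal V(z)$ with*

$$|f_x(v)-f_x(s/(1-\kappa))|\le\varepsilon.$$

**Proof:** Choose $t'>t$ and $0<\alpha<1$ with $(1+\alpha)t'^2<z^2$. Work under the law of $S$ conditioned on $A$. Let $q_i$ be the probability that $S_i=1$ given $S_1,\dots,S_{i-1}$, and let $K_i$ be the Kullback–Leibler divergence of Bernoulli$(q_i)$ from Bernoulli$(1-\kappa)$. The chain rule gives $E\sum K_i\le t^2/2\kappa$. So with probability at least $1-t^2/t'^2$,

$$\sum K_i\le t'^2/2\kappa.\tag{3}$$

Put $d_i=q_i-(1-\kappa)$ and call $i$ *good* if $|d_i|\le\alpha\kappa$. The divergence has second derivative $1/(q(1-q))$ in $q$. Hence $K_i\ge d_i^2/(2(1+\alpha)\kappa)$ for good $i$, and $K_i\ge\alpha^2\kappa/4$ for the others. Under (3), the sum of $d_i^2$ over good indices is at most $(1+\alpha)t'^2$, and at most $2t'^2/(\alpha\kappa)^2$ indices are not good.

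For good $i$ set

$$u_i=\frac{d_i}{1-\kappa},\qquad M_i=\frac{S_i-q_i}{1-\kappa},$$

and otherwise set $u_i=M_i=0$. For small $\kappa$ we have $|u_i|\le2\kappa$ and $0<1+u_i\le1/\rho$, and under (3)

$$\ell(1+u)\le|u|^2/(1-2\kappa)\le z^2.$$

Goodness of $i$ is determined by $S_1,\dots,S_{i-1}$. So the $M_i$ are martingale differences, with conditional variances at most $8\kappa$. For small $\kappa$, Lemma 2 shows that with probability greater than $t^2/t'^2$ the differences in that lemma are all at most $\varepsilon/2$.

Take an outcome $s\in A$ for which this and (3) both hold, and let $v=1+u$. The vector $1+u+M$ equals $s/(1-\kappa)$ at the good indices and 1 elsewhere. The remaining error is thus at most $2bt'^2/(\alpha\kappa)^2$, which is below $\varepsilon/2$ for small $b$. ∎

Let $\Omega$ be a finite probability space with orthonormal basis $1,e_1,\dots,e_p$. A vector-valued function $\Psi$ on $\Omega^n$ is a polynomial in the $e_a(\omega_i)$, with at most one factor for each $i$ in each monomial. Its *Gaussian version* $\tilde\Psi$ is obtained by substituting independent standard normal variables for the $e_a(\omega_i)$. With $\Psi_d$ the part of degree $d$, put

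$$[\Psi]_\lambda=\sum_d\lambda^dE|\Psi_d|^2.$$

We use the same notation for multilinear polynomials in normal variables. For these, the hypercontractive inequality of Nelson (1973) states that $(E|\tilde\Psi|^q)^{2/q}\le[\tilde\Psi]_{q-1}$ when $q\ge2$.

**Lemma 4**

*Let $1<\lambda\le2$ and $\Delta_i=\Psi-E_i\Psi$, where $E_i$ averages over $\omega_i$. Let $N_i(\omega_i,\dots,\omega_n)$ be $[\,\cdot\,]_\lambda$ of $\Delta_i$ regarded as a function of $\omega_1,\dots,\omega_{i-1}$ alone. Suppose that $N_i\le b^2$ everywhere, for all $i$. If $\phi$ has bounded second and third derivatives, then*

$$|E\phi(\Psi)-E\phi(\tilde\Psi)|\le C_\phi\,b^{\lambda-1}\sum_i[\Delta_i]_\lambda.$$

**Proof:** Replace the variables by normal ones for $i=1,\dots,n$ in turn. At step $i$, expand $\phi$ about $E_i\Psi$. The terms of order at most two have the same expectation before and after the replacement. The remainder is at most a constant times $|\Delta_i|^q$, where $q=1+\lambda$.

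Before the replacement, condition on $\omega_i,\dots,\omega_n$. Hypercontractivity bounds the conditional mean of $|\Delta_i|^q$ by $N_i^{q/2}\le b^{\lambda-1}N_i$. After it, condition on $\omega_{i+1},\dots,\omega_n$, which gives the bound $(\lambda E_iN_i)^{q/2}\le3b^{\lambda-1}E_iN_i$. Finally $EN_i\le[\Delta_i]_\lambda$. ∎

The bound does not involve the size of $\Omega$ or its smallest atom. This is what makes Theorem 1 uniform in $F_0$.

**Proof of Theorem 1:** *Reductions.* We may take $\mathcal X$ finite. Indeed, for fixed $n$ the $2^n$ variables $f(X_s)$ are almost sure limits of their conditional expectations under successively finer finite partitions of $\mathcal X$, which can be chosen $\sigma$-invariant. Conditioning preserves the bound, the sensitivity and the symmetry of $f$. The corresponding $f_X(v)$ converge uniformly on $[0,1/\rho]^n$.

Let $g(G)$ be the Gaussian version of $f_X(1)$, and take $\theta$ from Lemma 1. A reflection acts as an orthogonal involution on the centered functions on $\mathcal X$, so in the symmetric case part (b) gives $\theta=0$.

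Fix $0<t<z$. We show that

$$P\big(\operatorname{dist}(\theta,C_f(z))\le3\varepsilon\big)\ge\Lambda(t)-2\varepsilon\tag{4}$$

once $b$ is below a threshold depending only on $k,\rho,t,z,\varepsilon$. The regions are nested and $\Lambda$ is a continuous distribution function, so finitely many pairs $(t,z)$ then give the theorem after renaming $\varepsilon$. Below, $\kappa$ is chosen small first and $b$ second.

*The thinned statistic.* The quantity $f_X(S/(1-\kappa))$ is a function $h(X_S)$. It is the average of $f$ when each entry of $X_S$ is kept with probability $\rho'=\rho/(1-\kappa)$. Take $\kappa$ so small that $\rho'\le\sqrt\rho$.

In one coordinate this averaging multiplies variances by at most $\rho'$. For if $Y$ is an entry and $Y'$ is the entry after further deletion, the average of $\zeta(Y')$ given $Y$ has variance $\rho'^2\operatorname{Var}\zeta(Y)\le\rho'\operatorname{Var}\zeta(Y')$. Taking tensor products, the mean square of the part of degree $d$ is multiplied by at most $\rho'^d$. With $\lambda=\min(2,\rho^{-1/4})$ it follows that

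$$[h]_{\lambda^2}\le1,\qquad\sum_i[h-E_ih]_\lambda=\sum_dd\lambda^dE|h_d|^2\le\max_dd\lambda^{-d}.\tag{5}$$

With entries $i,\dots,n$ fixed, $h-E_ih$ is the same kind of average of a function bounded by $b$. So $h$ satisfies the hypothesis $N_i\le b^2$ of Lemma 4.

*Its Gaussian version.* Let $1,e_1,\dots,e_p$ be the basis on $\mathcal X$ used to define $g$. The centered functions of the $i$th entry of $X_S$ have the orthonormal basis

$$\frac{S_ie_a(X_i)}{\sqrt{1-\kappa}}\quad(1\le a\le p),\qquad\frac{S_i-(1-\kappa)}{\sqrt{\kappa(1-\kappa)}}.$$

Take independent copies $S^1,\dots,S^r$ of $S$, with the same $X$. Across copies, matching functions of the first kind have covariance $1-\kappa$, and all other covariances vanish. The Gaussian version of $(h(X_{S^j}))_{j\le r}$ therefore has the law of $(H(G,W^j,U^j))_{j\le r}$, where

$$H(G,W,U)=\tilde h\big(\sqrt{1-\kappa}\,G+\sqrt\kappa\,W,\;U\big)$$

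and $G,W^j,U^j$ are independent standard normal arrays. Since $E(h(X_S)\mid X)=f_X(1)$, multilinearity gives $E(H\mid G)=g(G)$.

*A lower bound in Gaussian space.* Let $\Xi=H-g(G)$. By Lemma 2 with $u=0$,

$$[\Xi]_1=E|h(X_S)-f_X(1)|^2=O(\kappa).$$

Also $[\Xi]_{\lambda^2}\le1$ by (5), so $[\Xi]_\lambda=O(\sqrt\kappa)$ by Cauchy–Schwarz. Expand $\Xi(G+a,W,U)=\sum_Ja^J\partial_J\Xi$ and apply Cauchy–Schwarz with weights $(\lambda-1)^{|J|}$. This gives

$$E\sup_{|a|\le t}|\Xi(G+a,W,U)|^2\le e^{t^2/(\lambda-1)}[\Xi]_\lambda=O(\sqrt\kappa).$$

For small $\kappa$, Lemma 1 and Markov's inequality now show that with probability at least $\Lambda(t)-\varepsilon$ there is an $a=a(G)$ with $|a|\le t$, $g(G+a)=\theta$ and

$$P\big(|H(G+a,W,U)-\theta|\le\varepsilon\mid G\big)\ge1/2.$$

Shifting $G$ by $a$ has the same effect on $H$ as shifting $W$ by a vector of length at most $t/\sqrt\kappa$. For such $G$ the Neyman–Pearson lemma gives

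$$P\big(|H(G,W,U)-\theta|\le\varepsilon\mid G\big)\ge p_\kappa:=\Phi(-t/\sqrt\kappa),\tag{6}$$

where $\Phi$ is the standard normal distribution function.

*Return to the sample.* Let $0\le\phi\le1$ be a translate of a fixed smooth function, equal to 1 within $\varepsilon$ of $\theta$ and to 0 beyond $2\varepsilon$. Put

$$\psi=E(\phi(h(X_S))\mid X),\qquad\psi'=E(\phi(H)\mid G).$$

Their $r$th moments are expectations of products over $r$ copies. By Lemma 4 and (5), these moments differ by at most $C_rb^{\lambda-1}$, with $C_r$ independent of $n$, $F_0$ and $f$. Both variables lie in $[0,1]$. Approximate by a polynomial a continuous function that rises from 0 at $p_\kappa/2$ to 1 at $p_\kappa$. With (6), this gives for small $b$

$$P(\psi\ge p_\kappa/2)\ge P(\psi'\ge p_\kappa)-\varepsilon\ge\Lambda(t)-2\varepsilon.$$

Let $t_1=(t+z)/2$. For small $\kappa$ we have $p_\kappa/2\ge e^{-t_1^2/2\kappa}$. Whenever $\psi\ge p_\kappa/2$, Lemma 3 applies with $t_1$ to the set $\{s:|f_X(s/(1-\kappa))-\theta|\le2\varepsilon\}$. It yields a $v\in\mathcal V(z)$ with $|f_X(v)-\theta|\le3\varepsilon$. This proves (4). ∎

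## 4. N.l.r. regions for Lipschitz functionals

When $T$ is Lipschitz, subsampling is needed only in the proof, and the conclusion concerns $C(z)$ itself.

Let $\mathcal G$ be a countable class of measurable functions bounded by 1, and write $\|\mu\|=\sup_{\varphi\in\mathcal G}|\int\varphi\,d\mu|$. Assume that for independent random signs $\epsilon_i$,

$$E\Big\|\sum_{i\le m}\epsilon_i\delta_{x_i}\Big\|\le A\sqrt m\qquad\text{for all }m\text{ and all }x_1,\dots,x_m.\tag{7}$$

Every VC class satisfies (7). Examples are the classes defining the Kolmogorov distance and the half-space distance.

**Theorem 2**

*For every $k$, $A$ and $\varepsilon>0$ there is an $n_0$ with the following property. Let $n\ge n_0$, let (7) hold, and suppose that $|T(F)-T(F')|\le\|F-F'\|$ for all distributions $F,F'$. Then for every $F_0$ there is a nonrandom $\theta_n$ such that*

$$P\big(\operatorname{dist}(\theta_n,C(z))\le\varepsilon/\sqrt n\big)\ge\Lambda(z)-\varepsilon\qquad\text{for all }z>0.$$

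*If there is a reflection with $T(F\circ\sigma^{-1})=2T(F_0)-T(F)$ for all $F$, one may take $\theta_n=T(F_0)$.*

**Proof:** By nesting it suffices to treat $z$ in a bounded range. Add the constant 1 to $\mathcal G$, increasing $A$ by 1. For a measure $\mu$ of mass $m>0$ let $\bar T(\mu)=m\{T(\mu/m)-T(F_0)\}$, and let $\bar T(0)=0$. Then $|\bar T(\mu)-\bar T(\nu)|\le4\|\mu-\nu\|$. Write $\mu_v=\sum v_i\delta_{X_i}$.

Take $\rho\ge1/2$. On $\mathcal V(z)$ we have $|v-1|\le2z$, so $\sum|v_i-1|\le2z\sqrt n$. Symmetrization gives $E|\bar T(\mu_1)|\le2A\sqrt n$. Hence there is an $L\ge1$, not depending on $\rho$, such that with probability at least $1-\varepsilon/2$,

$$|\bar T(\mu_v)|\le L\sqrt n\qquad\text{for all }v\in\mathcal V(z).\tag{8}$$

Let $f(X_s)$ be the projection of $\bar T(\mu_{s/\rho})/(L\sqrt n)$ onto the unit ball. Its sensitivity is at most $16/\sqrt n$, and it is odd in the symmetric case.

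If observation $i$ is kept with probability $\rho v_i$, the expected number deleted is at most $n(1-\rho)+2z\sqrt n$. Symmetrize the deletion indicators and apply (7). Under (8) this gives

$$\big|Lf_X(v)-\bar T(\mu_v)/\sqrt n\big|\le16A\big(1-\rho+2z/\sqrt n\big)^{1/2}.$$

Moreover $\bar T(\mu_v)/\sqrt n=\bar v\sqrt n\{T(F_v)-T(F_0)\}$, and $|\bar v-1|\le2z/\sqrt n$. Choose $\rho$ near 1 and then $n$ large. Under (8), $Lf_X(v)$ is within $\varepsilon/2$ of $\sqrt n\{T(F_v)-T(F_0)\}$ throughout $\mathcal V(z)$. By (2), $T(F_v)\in C(z)$.

For large $n$, Theorem 1 applies with $\varepsilon/2L$ in place of $\varepsilon$. Put $\theta_n=T(F_0)+L\theta/\sqrt n$. ∎

In particular, the true value is covered for every Lipschitz location functional that is equivariant under point reflections, uniformly over all centrally symmetric distributions.

## 5. N.l.r. regions for M-estimates

Many estimates are discontinuous in the weights, converge more slowly than $n^{-1/2}$, or are symmetric only in the limit. For these we use the convex hull of $C(z)$. When $k=1$ it runs from the infimum to the supremum, as in Owen (1985).

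Let $Z=(Z_1,Z_2,\dots)$ be independent standard normal variables, and let $D$ be the set of finitely supported rational sequences.

**Theorem 3**

*Let $g$ be measurable, with $g(\sigma Z)=-g(Z)\ne0$ almost surely, where $\sigma$ changes the signs of some set of coordinates. Suppose that there are constants $r_n>0$ and, for each $a\in D$, random distributions $F_{n,a}$ on the sample such that*

$$-2\log R(F_{n,a})\le|a|^2+o_p(1),\qquad r_n\{T(F_{n,a})-\theta_0\}\to g(Z+a),$$

*the convergence being in law, jointly for any finitely many $a$. Then for all $z,\eta>0$,*

$$\liminf_nP\big(\operatorname{dist}(\theta_0,\operatorname{conv}C(z))\le\eta\operatorname{diam}C(z)\big)\ge\Lambda(z).\tag{9}$$

**Proof:** Let $\bar g=g/|g|$, with $\bar g=0$ where $g=0$. We first show that with probability at least $\Lambda(z)$, the origin lies in the closed convex hull of $\{\bar g(Z+a):a\in D,\ |a|<z\}$. The contrary event is the union, over rational $u\in\mathbb R^k$, of

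$$B_u=\{u\cdot\bar g(Z+a)\ge1\text{ for all }a\in D\text{ with }|a|<z\}.$$

For $x\in\mathbb R^m$, let $g_m(x)$ and $p_{u,m}(x)$ be the means of $\bar g(Z)$ and $1_{B_u}$ when $(Z_1,\dots,Z_m)$ is fixed at $x$. Let $A_m$ be the set of $x$ with $p_{u,m}(x)>|u|/(1+|u|)$ for some rational $u$. For such $x$ and $u$, and all rational $a\in\mathbb R^m$ with $|a|<z$,

$$u\cdot g_m(x+a)\ge p_{u,m}(x)-|u|(1-p_{u,m}(x))>0.$$

The rational translates of a set of positive Lebesgue measure cover almost all of $\mathbb R^m$. Apply this to the intersections of $\{u\cdot g_m\le0\}$ with rational balls. It shows that for almost every $x\in A_m$, the function $u\cdot g_m$ is positive almost everywhere in the ball of radius $z$ about $x$.

The average of $g_m$ over balls of a small radius $s$ is continuous, changes sign under $\sigma$, and has no zero within $z-2s$ of such an $x$. Lemma 1(b), with $s\downarrow0$, shows that $A_m$ has normal measure at most $1-\Lambda(z)$. By martingale convergence $p_{u,m}(Z_1,\dots,Z_m)\to1_{B_u}$, so Fatou's lemma gives $P(\bigcup B_u)\le1-\Lambda(z)$.

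Let $\eta'=\eta/(1+\eta)$. For a large enough finite set of points $a_j\in D$ with $|a_j|<z$, the hull of the $\bar g(Z+a_j)$ is at distance less than $\eta'$ from the origin with probability at least $\Lambda(z)-\varepsilon$. This is an open condition on the vectors $g(Z+a_j)$, which are almost surely nonzero. The same bound therefore holds in the limit for the directions of $y_j=T(F_{n,a_j})-\theta_0$. Also $T(F_{n,a_j})\in C(z)$ with probability tending to one.

If $|\sum p_jy_j/|y_j||<\eta'$ for probabilities $p_j$, then the convex combination of the $y_j$ with weights proportional to $p_j/|y_j|$ has norm less than $\eta'\max|y_j|$. The distance $d$ in (9) thus satisfies $d\le\eta'(d+\operatorname{diam}C(z))$, which is the required inequality. ∎

**Corollary**

*Let $\mathcal G$ be a countable, uniformly bounded $F_0$-Donsker class with limiting bridge $W$. Suppose that $\{T(F_t)-T(F_0)\}/t\to T'(\Delta)$ whenever $t\downarrow0$ and $(F_t-F_0)/t\to\Delta$ in $\ell^\infty(\mathcal G)$. If $T'$ is continuous and odd, and $T'(W)\ne0$ almost surely, then (9) holds with $\theta_0=T(F_0)$. The derivative need not be linear.*

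**Proof:** Orthonormalize the centered members of $\mathcal G$ to get bounded functions $\xi_j$. Then $W=\sum Z_je_j$, where $e_j(\varphi)=\int\varphi\xi_j\,dF_0$. Let $F_{n,a}$ have weights proportional to $v_i=1+n^{-1/2}\sum a_j\xi_j(X_i)$. We have $\ell(v)\to|a|^2$ in probability. (If there are only finitely many $\xi_j$, the remaining coordinates are idle and the limit is at most $|a|^2$.)

The uniform law of large numbers for the functions $\varphi\xi_j$ gives $\sqrt n(F_{n,a}-F_0)\to W+\sum a_je_j$ in law, jointly in $a$. By (2) and the extended continuous mapping theorem, Theorem 3 applies with $g(Z)=T'(W)$ and $\sigma Z=-Z$. ∎

Now let $T(F)$ be a measurably chosen maximizer of $\int m_\theta\,dF$ over $\Theta\subset\mathbb R^k$. Let $\theta_0$ be an interior point, and normalize so that $m_{\theta_0}=0$. Assume:

1. The $m_\theta$ form a uniformly bounded VC-subgraph class, with the usual measurability conditions.
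2. $Em_\theta$ has a well-separated maximum at $\theta_0$, and $Em_{\theta_0+s}=-\frac12s^\top Vs+o(|s|^2)$ with $V$ positive definite.
3. The envelope $\bar m_r=\sup_{|\theta-\theta_0|\le r}|m_\theta|$ satisfies $E\bar m_r^2=O(r)$.
4. As $r\downarrow0$, $r^{-1}E(m_{\theta_0+rs}-m_{\theta_0+rt})^2\to\nu(s-t)$ locally uniformly, where $\nu$ is continuous and positive away from 0.

These are conditions of the kind that Kim and Pollard (1990) verify for the maximum score estimate. They impose no symmetry on $F_0$.

**Theorem 4**

*Under conditions 1–4, inequality (9) holds and $\operatorname{diam}C(z)=O_p(n^{-1/3})$.*

**Proof:** Theorem numbers in this proof refer to van der Vaart and Wellner (1996).

*Rate.* If $-2\log R(F)\le z^2$, then $\sum(nw_i-1)^2$ is bounded by a constant depending on $z$. By Cauchy–Schwarz, for $|\theta-\theta_0|\le r$ the weighted and unweighted criteria differ by at most a constant times $n^{-1}(\sum\bar m_r(X_i)^2)^{1/2}$. Together with the VC maximal inequality (Theorem 2.14.1), this gives

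$$E\sup_F\sup_{|\theta-\theta_0|\le r}\Big|\int m_\theta\,d(F-F_0)\Big|=O(\sqrt{r/n}).$$

The same argument over all of $\Theta$ gives consistency, uniformly in $F$. The peeling argument of Theorem 3.2.5 then gives $\sup_F|T(F)-\theta_0|=O_p(n^{-1/3})$.

*Limit and symmetry.* Put $\varphi_{n,s}=n^{-1/3}m_{\theta_0+sn^{-1/3}}$. By Theorem 2.11.22, $\sum_i\varphi_{n,s}(X_i)$ converges in law, uniformly on compact sets, to $W(s)-\frac12s^\top Vs$. Here $W$ is a continuous centered Gaussian process with covariance

$$K(s,t)=\tfrac12\{\nu(s)+\nu(t)-\nu(s-t)\}.$$

Condition 4 forces $\nu$ to be even and homogeneous of degree one. The limit process almost surely tends to $-\infty$ and has a unique maximizer (Kim and Pollard, 1990, Lemmas 2.5 and 2.6). The maximizer is not 0, because along a ray $W$ is a multiple of Brownian motion.

Since $K(-s,-t)=K(s,t)$, reflection of the argument is an isometry of the reproducing kernel Hilbert space of $W$. That space therefore has an orthonormal basis $e_j$ of even and odd functions, each a finite combination of the $K(t,\cdot)$. Write $W=\sum Z_je_j$ and let $g(Z)$ be the maximizer. Changing the signs of the coefficients of the odd $e_j$ replaces $W(s)$ by $W(-s)$, and so replaces $g$ by $-g$.

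*Weights.* For $a\in D$ write $\sum a_je_j=\sum_lc_lK(t_l,\cdot)$, a finite sum. Let $F_{n,a}$ have weights proportional to

$$v_i=1+\sum_lc_l\varphi_{n,t_l}(X_i).$$

Then $\max|v_i-1|=O(n^{-1/3})$, and by condition 4, $\ell(v)\to\sum c_lc_{l'}K(t_l,t_{l'})=|a|^2$ in probability.

The added term $\sum_i(v_i-1)\varphi_{n,s}(X_i)$ has mean converging locally uniformly to $\sum a_je_j(s)$. By the maximal inequality its fluctuation on compact sets is $O_p(n^{-1/3})$. The weighted criteria therefore converge jointly to the limit process with $Z+a$ in place of $Z$. Their maximizers are tight by (2) and the rate above. The limits have unique maximizers because $Z+a$ and $Z$ have equivalent laws.

The argmax theorem (Theorem 3.2.2) gives $n^{1/3}\{T(F_{n,a})-\theta_0\}\to g(Z+a)$, jointly in $a$. Inequality (9) now follows from Theorem 3 of this section. ∎

## 6. Final remarks

The bound $\Lambda(z)$ cannot be raised. For a bounded mean vector with nonsingular covariance, the coverage of the true mean tends to $\Lambda(z)$ (Owen, 1990). No other nonrandom sequence of points does better in the limit, since moving the point only introduces a noncentrality.

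The center in Theorem 2 cannot always be $T(F_0)$. For the larger of two equal means, the chisquare cutoff undercovers the true value (Namkoong, 2026). Theorem 2 still has a consequence that does not mention the center: the enlarged regions from $m$ independent replications have a common point with probability at least $(\Lambda(z)-\varepsilon)_+^m$.

The results also bear on ordinary likelihood ratio regions in convex models, such as the censored data model of Thomas and Grunkemeier (1975). Let $p_F$ attain a finite maximum of $\sum w_i\log p(X_i)$ over a convex family, and let $\hat p$ be the unweighted maximizer. Differentiating toward $\hat p$ gives $\sum w_iy_i\le1$, where $y_i=\hat p(X_i)/p_F(X_i)$. Since $\log y_i\le nw_iy_i-1-\log(nw_i)$,

$$\sum\log\frac{\hat p(X_i)}{p_F(X_i)}\le-\log R(F).$$

The model's likelihood ratio region for any parameter $\tau(p)$ thus contains the n.l.r. region for $T(F)=\tau(p_F)$ with the same cutoff. It inherits the bounds above whenever this $T$ meets their hypotheses.

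Several matters remain open. The proofs give very poor values of $b$ and $n_0$. Theorems 3 and 4 are pointwise in $F_0$. We have not determined how conservative the regions are in particular nonlinear problems, or when the small enlargements can be omitted.
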